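# Exact stability tests for positive nonlinear feedback systems with admissible memory via integral linear constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— The theorem of Khong, Briat and Rantzer gives a sufficient condition for $\mathbf L_1$ stability of a positive feedback loop. It requires a constant integral linear constraint (ILC) multiplier, a homotopy, and linearity of one component. This paper gives necessary and sufficient conditions for stability of well-posed positive loops on nonnegative signals, without homotopy or linearity. Suppose both components are positive and their increments are bounded by convolution with an admissible measure, such as an integrable kernel plus summable delays. Then stability is equivalent to an $\mathbf L_\infty$ test on iterated step responses. If the components are also time-invariant, it is equivalent to a finite-dimensional constraint on their static characteristics, with a multiplier that depends on the operating point. Both tests can fail under any inadmissible convolution bound. For time-invariant positive components with arbitrary memory, a fixed multiplier is shown to exist exactly when the gain stays uniformly bounded under insertion of buffers. Fixed multipliers can underestimate the stability margin by an arbitrarily large factor.

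## I. INTRODUCTION

Stability of a loop of two stable positive linear time-invariant (LTI) systems is decided by their static gains, through the condition $\rho(\hat G_1(0)\hat G_2(0))<1$ [2], [3]. Khong, Briat and Rantzer [1, Thm. 5.1] extended the sufficiency of this condition to nonlinear and time-varying loops. They used the integral linear constraints (ILCs) of [4] and a homotopy modelled on [5]. They left open whether time-varying multipliers reduce conservatism, and whether $\mathbf L_\infty$ conditions can replace the $\mathbf L_1$ constraints.

Kao and Khong [6] later generalised the notion of an ILC and listed ILCs for common uncertainties. Exact conditions are known for positive LTI operators [7] and for positive LTI systems under structured uncertainty [8]. Vladu, Megretski and Rantzer [9] characterise ILCs for linear dynamics on cones. For nonlinear monotone systems, static data are known to yield convergence [10] and, for homogeneous delay equations, exponential stability [11]. To the author's knowledge, these works do not provide an exact static test for finite $\mathbf L_1$ gain of nonlinear input-output operators.

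This paper provides such a test. The starting point is to let the multiplier depend on the signal, which makes the ILC condition exact for every well-posed positive loop. That step is elementary: it restates the monotone bounded invertibility property of [12] with a linear gain. The main result, Theorem 5.1, is that very few signals need to be examined when the components are positive and have admissible memory. Iterated step responses suffice, and in the time-invariant case static characteristics suffice. No linearity, homogeneity, convexity or differentiability is assumed, and the kernels may decay arbitrarily slowly. A loop that passes the test is bounded pointwise by a stable positive LTI system, so it has finite gain in every $\mathbf L_q$.

Two further results delimit the theorem. Proposition 6.1 shows that the class of admissible convolution bounds cannot be enlarged. Theorem 5.3 is a converse to [1, Thm. 5.1] for time-invariant positive components: it identifies the robustness property that a fixed multiplier expresses, together with the exact gain.

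Independence of stability from the exponent $q$ is classical for linear convolution-dominated operators [13]–[15]. Sun [16] obtained a nonlinear version for differentiable maps that are strongly monotone in the Hilbert space sense. The idea of localising with slowly varying weights is taken from this literature. The weights below are a pointwise variant of Reiter's condition for amenability, and the level-set argument used with them goes back to Namioka [17]. Theorem 5.3 uses the time-shift convexification of Megretski and Treil [18] and is analogous to the linear converse in [19].

Section II fixes notation and recalls the result of [1]. Section III introduces admissible memory, and Section IV formulates the tests. The main results are proved in Section V. Examples and counterexamples follow in Section VI.

## II. NOTATION AND PRELIMINARIES

### A. Signals and systems

The 1-norm on $\mathbb R^n$ is $|\cdot|$, the vector of ones is $1_n$, and $\chi_B$ is the indicator of a set $B$. Inequalities, minima, maxima and positive parts $(\cdot)_+$ are taken entrywise. Relations between signals hold almost everywhere (a.e.).

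Let $\mathbf L_{1e}$ be the space of locally integrable signals on $[0,\infty)$, extended by zero to negative times. The nonnegative cones of $\mathbf L_{1e}$ and $\mathbf L_1$ are $\mathbf L_{1e+}$ and $\mathbf L_{1+}$. The $\mathbf L_q$ norm of $t\mapsto|u(t)|$ is $\|u\|_q$. Write $P_Tu:=\chi_{[0,T)}u$ and $(S_hu)(t):=u(t-h)$. The step signal with value $x$ is $\bar x$.

An operator $\Delta:\mathbf L_{1e}\to\mathbf L_{1e}$ is *causal* if $P_T\Delta P_T=P_T\Delta$ for all $T$, and *time-invariant* if $\Delta S_h=S_h\Delta$ for all $h\ge0$. As in [1], it is *positive* if $\Delta0=0$ and $u\le v$ implies $\Delta u\le\Delta v$. It has *$\mathbf L_q$ gain at most $\gamma$* if
$$\|P_T\Delta u\|_q\le\gamma\|P_Tu\|_q\qquad\forall u\in\mathbf L_{1e+},\ T>0 .$$
Thus gains refer to nonnegative inputs. The least such $\gamma$ for $q=1$ is $\|\Delta\|_+$.

Given causal $G_1:\mathbf L_{1e}^m\to\mathbf L_{1e}^p$ and $G_2:\mathbf L_{1e}^p\to\mathbf L_{1e}^m$, put $n:=m+p$. The loop $[G_1,G_2]$ is
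$$u=Gu+d,\qquad G(u_1,u_2):=(G_2u_2,\,G_1u_1).\tag{1}$$

*Definition 2.1 ([1]):* The loop is *well-posed* if $I-G$ has a causal inverse $H$ on $\mathbf L_{1e}$, and *positive* if in addition $H$ is positive. A positive loop is *stable on* $\mathbf L_{1e+}$ if $\|H\|_+<\infty$. A well-posed loop is *stable* if $H$ satisfies an $\mathbf L_1$ gain bound for inputs of either sign.

Let $\mathcal M$ be the set of finite nonnegative Borel measures on $[0,\infty)$. The total mass of $\mu$ is $\|\mu\|$, and $\delta_h$ is the unit mass at $h$. The convolution $(\mu*f)(t):=\int f(t-r)\,\mu(dr)$ is causal and has $\mathbf L_q$ gain at most $\|\mu\|$. Borel representatives of signals are used throughout. By Tonelli's theorem, $f\le f'$ a.e. implies that, for a.e. $t$, $f(t-r)\le f'(t-r)$ for $\mu$-a.e. $r$.

### B. The ILC stability theorem

*Proposition 2.2 ([1, Thm. 5.1]):* Let $G_1,G_2$ be causal and $\mathbf L_1$-bounded, with $G_2$ linear. Suppose that, for some constant $\Pi=[a^\top\ \ {-b^\top}]$ and $\epsilon>0$:

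- (H1) $[\tau G_1,G_2]$ is well-posed and positive for all $\tau\in[0,1]$;
- (H2) $\int_0^\infty(a^\top u_1-b^\top y_1)\,dt\ge0$ whenever $u_1,y_1\in\mathbf L_{1+}$ and $y_1=\tau G_1u_1$ with $\tau\in[0,1]$;
- (H3) $\int_0^\infty(a^\top y_2-b^\top u_2)\,dt\le-\epsilon(\|y_2\|_1+\|u_2\|_1)$ whenever $u_2,y_2\in\mathbf L_{1+}$ and $y_2=G_2u_2$.

Then $[G_1,G_2]$ is stable on $\mathbf L_{1e+}$.

*Remark 2.3:* Open-loop positivity, which is assumed in most results below, is nearly implicit in these hypotheses. Taking $\tau=0$ in (H1) shows that $G_2$ is positive. With $d_2=0$, the map $d_1\mapsto u_2/\tau=G_1u_1$ is positive, and $u_1\to d_1$ in $\mathbf L_1[0,T]$ as $\tau\downarrow0$. Hence $G_1$ is positive whenever it is continuous on each $\mathbf L_1[0,T]$.

## III. SYSTEMS WITH ADMISSIBLE MEMORY

For $\mu\in\mathcal M$ and a nonnegative function $F$ on $\mathbb R$, define
$$(D_\mu F)(t):=\int\big(F(t-r)-F(t)\big)_+\,\mu(dr).$$

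*Definition 3.1:* A measure $\phi\in\mathcal M$ is an *$\epsilon$-weight* for $\mu$ if $\phi\ge\delta_0$ and
$$D_\mu(\phi*f)\le\epsilon\,\phi*f\qquad\text{for all nonnegative } f\in\mathbf L_1(\mathbb R).\tag{2}$$
The measure $\mu$ is *admissible* if it has an $\epsilon$-weight for every $\epsilon>0$. An operator $\Delta$ is *dominated by* $\mu$ if
$$|\Delta u-\Delta v|\le\mu*|u-v|\qquad\forall u,v\in\mathbf L_{1e}.$$
It has *admissible memory* if it is dominated by an admissible measure.

No smallness of $\|\mu\|$ is required. If $\Delta$ is positive and dominated by $\mu$, then $\Delta u\le\Delta\max(u,v)$ gives
$$|(\Delta u-\Delta v)_+|\le\mu*|(u-v)_+|.\tag{3}$$

*Lemma 3.2:* Sums, positive multiples and convolutions of admissible measures are admissible. Every measure
$$\mu(dr)=k(r)\,dr+\sum_{j=1}^\infty a_j\delta_{h_j}(dr),\qquad k\in\mathbf L_{1+},\quad a_j,h_j\ge0,\quad\sum_ja_j<\infty,\tag{4}$$
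is admissible.

*Proof:* Let $\phi$ be an $\epsilon$-weight for $\mu$ and $\phi'$ an $\epsilon'$-weight for $\mu'$. The function $F=\phi*\phi'*f$ satisfies both $D_\mu F\le\epsilon F$ and $D_{\mu'}F\le\epsilon'F$. Hence $\phi*\phi'$ is an $(\epsilon+\epsilon')$-weight for $\mu+\mu'$. Moreover, $\mu'*F\le(\|\mu'\|+\epsilon')F$, so
$$D_{\mu*\mu'}F\le\mu'*D_\mu F+\|\mu\|D_{\mu'}F\le\big(\epsilon(\|\mu'\|+\epsilon')+\epsilon'\|\mu\|\big)F .$$
Positive multiples only rescale $\epsilon$. This proves the first claim.

For the second, $\epsilon$-weights are constructed in three cases. In each, $F=\phi*f$.

1. If $\|\mu\|<\epsilon$, take $\phi=\sum_{j\ge0}\epsilon^{-j}\mu^{*j}$, where $\mu^{*0}=\delta_0$. Then $D_\mu F\le\mu*F\le\epsilon F$.

2. If $\mu=a\delta_h$ with $a>0$, take $\phi=\sum_{j\ge0}\theta^j\delta_{jh}$ with $\theta=a/(a+\epsilon)$. Then $\theta F(t-h)\le F(t)$, so $D_\mu F\le a(\theta^{-1}-1)F=\epsilon F$.

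3. If $\mu$ has a density bounded by $M\chi_{[0,L]}$, take $\phi=\delta_0+ce^{-\beta r}dr$. Then $F=f+cE$, where $E(t)=\int_0^\infty e^{-\beta r}f(t-r)\,dr$. Since $E(t-r)\le e^{\beta r}E(t)$ and $\mu*f\le Me^{\beta L}E$,
$$D_\mu F\le\Big(\frac{Me^{\beta L}}{c}+ML(e^{\beta L}-1)\Big)cE .$$
This is at most $\epsilon F$ if $\beta>0$ is small and $c$ is then taken large.

Given $\epsilon$, split (4) into finitely many atoms, a bounded density of compact support, and a remainder of mass less than $\epsilon/2$. The first two parts together have an $\epsilon/2$-weight, and so does the remainder. Convolving these weights completes the proof. ∎

The systems with admissible memory therefore include stable LTI systems with integrable kernels and summable delays, and uniformly Lipschitz time-varying static nonlinearities. The class is closed under sums, cascades and pointwise maxima and minima.

The next lemma converts a family of bounds on signal levels into one linear bound. It is the link between $\mathbf L_\infty$ information and $\mathbf L_1$ stability.

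*Lemma 3.3:* Let $\phi$ be a $\frac14$-weight for $\sigma\in\mathcal M$. Suppose that scalar signals $w,b\in\mathbf L_{1e+}$ satisfy
$$w\le\frac\lambda2+\sigma*(w-\lambda)_++b\qquad\text{for every }\lambda>0.\tag{5}$$
Then $w\le4\,\phi*b$.

*Proof:* Inequality (5) is preserved when $w,b$ are replaced by $P_Tw,P_Tb$. It therefore suffices to treat integrable $w$ and $b$. Outside a single null set, (5) holds for all rational $\lambda>0$. By monotone convergence it holds there for all real $\lambda\ge0$, so $\lambda$ may depend on $t$.

Suppose $w\le F:=\phi*f$ for some $f\in\mathbf L_{1+}$. Choosing $\lambda=F(t)$ in (5) gives
$$w\le\tfrac12F+D_\sigma F+b\le\tfrac34F+b\le\phi*\big(\tfrac34f+b\big).$$
The supposition holds for $f=w$, because $\phi\ge\delta_0$. Induction gives $w\le(3/4)^j\phi*w+4\,\phi*b$ for every $j$. Let $j\to\infty$. ∎

## IV. INTEGRAL LINEAR CONSTRAINTS

A signal $u=(u_1,u_2)$ determines the points $v=(u_1,G_1u_1)$ and $w=(G_2u_2,u_2)$ on the graph of $G_1$ and the inverse graph of $G_2$. For $\Pi=[a^\top\ \ {-b^\top}]$ and $\pi=(a,b)$, one has $\Pi(v-w)=\pi^\top(u-Gu)$. This motivates the following definition.

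*Definition 4.1:* The pair $G_1,G_2$ is *$\gamma$-separated* if, for each $u\in\mathbf L_{1e+}$ and $T>0$, there is a measurable multiplier $\pi:[0,\infty)\to[0,\gamma]^n$ with
$$\int_0^T\pi^\top(u-Gu)\,dt\ge\|P_Tu\|_1.\tag{6}$$
A multiplier that serves for all $u$ and $T$ is called *fixed*. A fixed multiplier that does not depend on $t$ is called *constant*.

Define the scalar residual
$$Ru:=|(u-Gu)_+| .$$
The left side of (6) is maximised by taking $\pi_i=\gamma$ where the $i$th entry of $u-Gu$ is positive, and $\pi_i=0$ elsewhere. Hence $\gamma$-separation is the case $q=1$ of
$$\|P_Tu\|_q\le\gamma\|P_TRu\|_q\qquad\forall u\in\mathbf L_{1e+},\ T>0.\tag{7}$$

*Lemma 4.2:* Let $G_1,G_2$ be causal, positive and of finite $\mathbf L_1$ gain. Then (H2) and (H3) hold for some $\Pi$ and $\epsilon$ if, and only if, the pair is $\gamma$-separated by a constant multiplier for some $\gamma$.

*Proof:* Taking $\tau=0$ in (H2) gives $a\ge0$, and then (H3) gives $b\ge0$. For $\pi=(a+\epsilon1_m,\,b)/\epsilon$, the two constraints combine to
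$$\int_0^\infty\pi^\top(u-Gu)\,dt\ge\|u\|_1\qquad\forall u\in\mathbf L_{1+}.\tag{8}$$
Apply (8) to $P_Tu$. The integrand is unchanged on $[0,T)$ by causality and is nonpositive afterwards, so (6) follows.

Conversely, let $\pi=(a,b)$ be a constant multiplier. Letting $T\to\infty$ in (6) gives (8). Setting $u_2=0$ yields (H2), and setting $u_1=0$ yields (H3) with $\epsilon=1/(1+\|G_2\|_+)$. ∎

Two tests involving far fewer signals are now introduced. Let $G_1,G_2$ be positive. For $\lambda>0$, define the saturated step responses
$$s_0:=\lambda\bar1_n,\qquad s_{k+1}:=\min(Gs_k,\,s_0).\tag{9}$$
Monotonicity gives $0\le s_{k+1}\le s_k\le s_0$. The difference $s_k-s_{k+1}=\max(s_k-Gs_k,\,s_k-s_0)$ is nonnegative while $s_k-s_0\le0$. Therefore
$$(s_k-Gs_k)_+=s_k-s_{k+1}.\tag{10}$$

*Definition 4.3:* The pair passes the *step test* if there is an $N\ge1$ such that, for every $\lambda>0$, $\|s_N\|_\infty\le\lambda/2$.

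Suppose further that $G_i$ is time-invariant and dominated by some $\mu\in\mathcal M$. For $x\ge0$ and $h\ge0$, one has $S_hG_i\bar x=G_iS_h\bar x\le G_i\bar x$. Thus $G_i\bar x$ has a nondecreasing representative, bounded by $\|\mu\||x|$. Its limit $g_i(x)$ is the *static characteristic* of $G_i$ (cf. [10]). Put $g(x_1,x_2):=(g_2(x_2),g_1(x_1))$.

*Definition 4.4:* The pair passes the *static test* if there is a $\gamma$ such that each $x\in\mathbb R^n_+$ admits a $\pi\in[0,\gamma]^n$ with $\pi^\top(x-g(x))\ge|x|$. Equivalently,
$$|x|\le\gamma\,|(x-g(x))_+|\qquad\forall x\in\mathbb R^n_+.\tag{11}$$

*Remark 4.5:* The static test is equivalent to the existence of a $\gamma'$ with
$$|x_1|\le\gamma'\,\big|\big(x_1-g_2(g_1(x_1))\big)_+\big|\qquad\forall x_1\in\mathbb R_+^m.\tag{12}$$
Indeed, (12) follows from (11) with $x_2=g_1(x_1)$. Conversely, let $\mu$ dominate both systems, and put $r_1=|(x_1-g_2(x_2))_+|$ and $r_2=|(x_2-g_1(x_1))_+|$. Then (3) and (12) give $|x_1|\le\gamma'(r_1+\|\mu\|r_2)$ and $|x_2|\le r_2+\|\mu\||x_1|$.

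The last lemma of this section turns the integral inequality (7) into a pointwise one.

*Lemma 4.6:* Let $G$ be positive and dominated by an admissible $\mu$, and let (7) hold for some $q\in[1,\infty)$. Then there is a $\nu_0\in\mathcal M$ such that $|u|^q\le\nu_0*(Ru)^q$ for every bounded $u\in\mathbf L_{1e+}$.

*Proof:* Put $U=|u|^q$ and $Z=(Ru)^q$. Let $B\subset[0,\infty)$ be a bounded Borel set. The residual of $\chi_Bu$ vanishes outside $B$, because $G(\chi_Bu)\ge0$. Together with (3), this gives
$$R(\chi_Bu)\le\chi_B\big(Ru+\mu*(\chi_{B^c}|u|)\big).$$
Apply (7) to $\chi_Bu$ and use Hölder's inequality. With $c:=2^{q-1}\gamma^q\max(1,\|\mu\|)^{q-1}$,
$$\int_BU\,dt\le c\int_BZ\,dt+c\int_0^\infty U(t)\int\chi_B(t+r)\chi_{B^c}(t)\,\mu(dr)\,dt.\tag{13}$$

Let $\phi$ be a $\frac1{2c}$-weight for $\mu$. Take a bounded $f\ge0$ of compact support in $[0,\infty)$, and set $\psi(t):=\int f(t+r)\,\phi(dr)$. Then $\psi\ge f$, and $\psi$ is integrable and vanishes for large $t$. Applying (2) to $f(-\,\cdot)$ gives
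$$\int\big(\psi(t+r)-\psi(t)\big)_+\,\mu(dr)\le\frac{\psi(t)}{2c}.$$

Now take $B=\{t\ge0:\psi(t)>\ell\}$ in (13) and integrate over $\ell>0$. The integral of $\chi_B(t)$ is $\psi(t)$, and that of $\chi_B(t+r)\chi_{B^c}(t)$ is $(\psi(t+r)-\psi(t))_+$. Hence
$$\int\psi U\,dt\le c\int\psi Z\,dt+\frac12\int\psi U\,dt .$$
These integrals are finite, so
$$\int fU\,dt\le\int\psi U\,dt\le2c\int\psi Z\,dt=2c\int f\,(\phi*Z)\,dt .$$
Since $f$ is arbitrary, the claim holds with $\nu_0=2c\phi$. ∎

## V. ROBUSTNESS ANALYSIS

In the main result, both components may be nonlinear and no homotopy is involved.

*Theorem 5.1:* Let $G_1,G_2$ be causal, and let $[G_1,G_2]$ be well-posed and positive.

**(a)** For every $\gamma>0$, $\|H\|_+\le\gamma$ if, and only if, the pair is $\gamma$-separated.

**(b)** If $G_1,G_2$ are positive and have admissible memory, the following are equivalent:

- (i) $[G_1,G_2]$ is stable on $\mathbf L_{1e+}$;
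- (ii) $H$ has finite $\mathbf L_q$ gain for some $q\in[1,\infty)$;
- (iii) the pair passes the step test;
- (iv) there is a $\nu\in\mathcal M$ such that $|u|\le\nu*Ru$ for all $u\in\mathbf L_{1e+}$.

When these hold,
$$|Hd|\le\nu*|d|\qquad\forall d\in\mathbf L_{1e+},\tag{14}$$
and $H$ has $\mathbf L_q$ gain at most $\|\nu\|$ for every $q\in[1,\infty]$.

**(c)** If $G_1,G_2$ are positive, have admissible memory and are time-invariant, then (i)–(iv) are also equivalent to:

- (v) the pair passes the static test.

*Proof:* For $u\in\mathbf L_{1e+}$, monotonicity of $H$ gives
$$0\le u=H(u-Gu)\le H\big((u-Gu)_+\big).$$
Thus (7) holds if $H$ has $\mathbf L_q$ gain at most $\gamma$. Conversely, if $d\ge0$ then $u=Hd$ is nonnegative and $Ru=|d|$, so (7) bounds the gain by $\gamma$. The case $q=1$ is (a).

For (b), Lemma 3.2 shows that $G$ is dominated by an admissible $\mu$, namely the sum of the measures for $G_1$ and $G_2$. The implication (i)$\Rightarrow$(ii) is immediate.

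*(ii)$\Rightarrow$(iii).* By the first paragraph, (7) holds. Lemma 4.6 and (10) give
$$|s_k|^q\le\nu_0*|s_k-s_{k+1}|^q,$$
with $\nu_0$ independent of $k$ and $\lambda$. The signals $s_k$ are nonnegative and decrease with $k$, so
$$\sum_{k<N}|s_k-s_{k+1}|^q\le\Big(\sum_{k<N}|s_k-s_{k+1}|\Big)^q\le(n\lambda)^q .$$
It follows that
$$N|s_N|^q\le\sum_{k<N}|s_k|^q\le\|\nu_0\|(n\lambda)^q.$$
The step test is passed with any $N\ge(2n)^q\|\nu_0\|$.

*(iii)$\Rightarrow$(iv).* Fix $u\in\mathbf L_{1e+}$ and $\lambda>0$. Put $w:=|u|$ and $e_k:=|(u-s_k)_+|$. Since $u\ge0$, one has $e_0\le(w-\lambda)_+$. By (9),
$$(u-s_{k+1})_+\le(u-s_0)_++(u-Gu)_++(Gu-Gs_k)_+ ,$$
and (3) gives
$$e_{k+1}\le(w-\lambda)_++Ru+\mu*e_k .$$
Let $\sigma:=\sum_{j=0}^N\mu^{*j}$. This measure is independent of $u$ and $\lambda$, and it is admissible by Lemma 3.2. Iterating the last inequality yields
$$w\le|s_N|+e_N\le\frac\lambda2+\sigma*(w-\lambda)_++\sigma*Ru .$$
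This holds for every $\lambda>0$. Lemma 3.3 now gives (iv) with $\nu=4\,\phi*\sigma$, where $\phi$ is a $\frac14$-weight for $\sigma$.

*(iv)$\Rightarrow$(i).* Taking $u=Hd$ gives (14), and with it all the stated gain bounds.

It remains to prove (c).

*(iv)$\Rightarrow$(v).* For $x\in\mathbb R^n_+$, the residual $(R\bar x)(t)$ is bounded by $|x|$ and tends to $|(x-g(x))_+|$. Let $t\to\infty$ in $|x|\le(\nu*R\bar x)(t)$. Dominated convergence gives (11) with $\gamma=\|\nu\|$.

*(v)$\Rightarrow$(iii).* Define vectors $y_0:=\lambda1_n$ and $y_{k+1}:=\min(g(y_k),y_0)$. Since $G\bar y\le\overline{g(y)}$ for $y\ge0$, induction gives $s_k\le\bar y_k$. The map $g$ is monotone, so, as in (10), the $y_k$ decrease and $(y_k-g(y_k))_+=y_k-y_{k+1}$. By (11),
$$N|y_N|\le\sum_{k<N}|y_k|\le\gamma\sum_{k<N}|y_k-y_{k+1}|\le\gamma n\lambda .$$
The step test is passed with any $N\ge2n\gamma$. ∎

Part (a) applies to every loop covered by Proposition 2.2. Together with Lemma 4.2, it also shows that for positive components Proposition 2.2 remains true with $G_2$ nonlinear and (H1) imposed only at $\tau=1$.

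The tests extend to uncertain components and to disturbances of either sign.

*Corollary 5.2:* Let $G_1,G_2$ be causal and positive with admissible memory.

1. Suppose the pair passes the step test, or is time-invariant and passes the static test. Then there is a $\nu\in\mathcal M$ with the following property. For any operators $\Delta_1,\Delta_2$ with $\Delta_iv\le G_iv$ for all $v\in\mathbf L_{1e+}$, every solution $u\in\mathbf L_{1e+}$ of the loop $[\Delta_1,\Delta_2]$ satisfies $|u|\le\nu*|d|$.

2. Suppose $[G_1,G_2]$ is well-posed and positive. Then it is stable if, and only if, both the pair and its reflection $v\mapsto-G_i(-v)$ pass the step test.

*Proof:* The implications (v)$\Rightarrow$(iii)$\Rightarrow$(iv) did not use $H$. In the first claim $u\le Gu+d$, so $Ru\le|d|$ and (iv) applies. In the second, the reflected loop has the positive inverse $d\mapsto-H(-d)$, and
$$H(-(-d)_+)\le Hd\le H(d_+).$$
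Hence stability is equivalent to stability of both loops on $\mathbf L_{1e+}$, and Theorem 5.1(b) applies to each. ∎

The operators $\Delta_i$ in the first claim need not be monotone, continuous or time-invariant.

The next result determines what is demanded by a fixed multiplier. A *buffer* is an operator $Q=\operatorname{diag}(Q_1,\dots,Q_n)$ whose scalar entries are causal, linear and positive, with $\|Q_i\|_+\le1$. A buffer may store, reschedule or discard what it receives, but it cannot add to it. No assumption on memory or well-posedness is made.

*Theorem 5.3:* Let $G_1,G_2$ be causal, positive and time-invariant, and let $\gamma>0$. The following are equivalent:

- (i) the pair is $\gamma$-separated by a constant multiplier;
- (ii) the pair is $\gamma$-separated by a fixed, possibly time-varying, multiplier;
- (iii) for every buffer $Q$, all $u,d\in\mathbf L_{1e+}$ with $u=QGu+d$ satisfy $\|P_Tu\|_1\le\gamma\|P_Td\|_1$ for all $T>0$.

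*Proof:* Clearly (i) implies (ii). Given (ii), apply (6) to $S_hu$ on $[0,T+h]$ to obtain
$$\int_0^T\pi(t+h)^\top(u-Gu)(t)\,dt\ge\|P_Tu\|_1 .$$
Choose $L_j\to\infty$ such that $L_j^{-1}\int_0^{L_j}\pi(h)\,dh$ converges, say to $\pi_*$. Then $L_j^{-1}\int_0^{L_j}\pi(t+h)\,dh\to\pi_*$ uniformly for $t\in[0,T]$. Averaging over $h$ therefore proves (i).

*(i)$\Rightarrow$(iii).* For a constant $\pi\ge0$, one has $\int_0^T\pi^\top QGu\,dt\le\int_0^T\pi^\top Gu\,dt$. Hence
$$\|P_Tu\|_1\le\int_0^T\pi^\top(u-QGu)\,dt\le\gamma\|P_Td\|_1 .$$

*(iii)$\Rightarrow$(i).* Let $\mathcal S$ be the set of pairs
$$(x,y)=\Big(\int_0^Tu\,dt,\ \int_0^TGu\,dt\Big),\qquad u\in\mathbf L_{1e+},\ T>0.$$
It is first shown that
$$|x|\le\gamma|(x-y)_+|\qquad\forall(x,y)\in\mathcal S.\tag{15}$$

Fix $u$ and $T$, and let $I_j:=[jT,(j+1)T)$. In this paragraph the index $i$ denotes scalar entries, and $0/0:=0$. On $I_0$ put $Qz:=0$ and $d:=u$. For $t\in I_j$ with $j\ge1$, put
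$$(Qz)_i(t):=\frac{u_i(t-jT)}{\max(x_i,y_i)}\int_{I_{j-1}}z_i(r)\,dr,\qquad d_i(t):=\frac{(x_i-y_i)_+}{x_i}\,u_i(t-jT).$$
Then $Q$ is a buffer. The equation $z=QGz+d$ has a solution $z\in\mathbf L_{1e+}$, obtained interval by interval, and $z\ge P_Tu$. If $z\ge S_{(j-1)T}P_Tu$, then monotonicity, time-invariance and causality give $\int_{I_{j-1}}Gz\,dt\ge y$. The formulas for $Q$ and $d$ then give $z\ge S_{jT}P_Tu$. By induction and (iii), for every $J$,
$$(J+1)|x|\le\gamma\big(|x|+J|(x-y)_+|\big).$$
Dividing by $J$ and letting $J\to\infty$ proves (15).

Next, let $(x,y)$ and $(x',y')$ arise from $(u,T)$ and $(u',T')$. The signal $u''=P_Tu+S_Tu'$ satisfies $Gu''=Gu$ on $[0,T)$ and $Gu''\ge S_TGu'$. On the horizon $T+T'$ it therefore produces a pair $(x+x',y'')$ with $y''\ge y+y'$. Consequently (15) holds for all finite sums of elements of $\mathcal S$. By homogeneity and continuity, it holds on the convex hull of $\mathcal S$. On that hull, then,
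$$\max_{\pi\in[0,\gamma]^n}\big(\pi^\top(x-y)-1_n^\top x\big)\ge0 .$$
By the minimax theorem, any finitely many points of $\mathcal S$ admit a common $\pi\in[0,\gamma]^n$ with $\pi^\top(x-y)\ge|x|$. Compactness of $[0,\gamma]^n$ gives one $\pi$ for all of $\mathcal S$, which is (i). ∎

For bounded positive time-invariant components, Lemma 4.2 now shows that (H2) and (H3) are feasible exactly when the gain is uniformly bounded over all buffers.

*Remark 5.4:* Theorem 5.3 shows that time variation of a fixed multiplier never helps in a time-invariant loop of positive systems. For linear time-varying loops it removes all conservatism. Let $G$ be linear, bounded and positive, and let the loop be stable on $\mathbf L_{1e+}$. The functional $d\mapsto\int_0^\infty1_n^\top Hd\,dt$ on $\mathbf L_1$ is represented by a function $\pi$ with values in $[0,\|H\|_+]^n$. This $\pi$ satisfies (8) with equality. By the truncation argument of Lemma 4.2, it is a fixed multiplier attaining the exact gain.

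## VI. EXAMPLES

### A. LTI systems in feedback with static nonlinearities

Let $G_1$ be a positive LTI system whose impulse response has entries of the form (4). Let $(G_2v)(t)=f(v(t))$, where $f:\mathbb R^p\to\mathbb R^m$ is order-preserving and Lipschitz with $f(0)=0$. Assume that the loop is well-posed and positive. By Theorem 5.1 and Remark 4.5, it is stable on $\mathbf L_{1e+}$ if, and only if, for some $\gamma$,
$$|x|\le\gamma\,\big|\big(x-f(\hat G_1(0)x)\big)_+\big|\qquad\forall x\in\mathbb R_+^m .$$
The dynamics of $G_1$ enter only through $\hat G_1(0)$.

If $f$ is positively homogeneous of degree one, compactness reduces this to the absence of a nonzero $x\ge0$ with $f(\hat G_1(0)x)\ge x$. The same reasoning applies when $G_2$ is a second positive LTI system of the same class. The Perron–Frobenius theorem then recovers both directions of the criterion $\rho(\hat G_1(0)\hat G_2(0))<1$.

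### B. Conservatism of fixed multipliers

Consider the scalar systems
$$G_1=I,\qquad(G_2v)(t)=\kappa\max_{1\le j\le J}v(t-j),\qquad\kappa>0 .$$
The loop can be solved on successive unit intervals, so it is well-posed and positive. The system $G_2$ is dominated by $\kappa\sum_{j=1}^J\delta_j$, and $g_2(x)=\kappa x$. By Theorem 5.1, the loop is stable on $\mathbf L_{1e+}$ exactly when $\kappa<1$.

Suppose a fixed multiplier exists. By Theorem 5.3, it may be taken constant, say $\pi=(a,b)$. Apply (6) with $T=J+1$ to $u=(\chi_{[0,1)},0)$ and to $u=(0,\chi_{[0,1)})$. This gives
$$a-b\ge1,\qquad b-\kappa Ja\ge1,$$
which forces $\kappa<1/J$. Proposition 2.2 therefore underestimates the stability margin by a factor of at least $J$, and so does every fixed time-varying multiplier.

### C. Finite $\mathbf L_\infty$ gain is not enough

The exponent $q=\infty$ cannot be admitted in Theorem 5.1(ii). Take $G_1=I$ and $(G_2v)(t)=f(v(t-1))$, where
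$$f(x)=\max\{x/2,\ \min(1,2x-1)\}.$$
For $d\ge0$, one has $0\le u_1\le u_2$ and $u_2(t)=f(u_2(t-1))+|d(t)|$. Let $r=\|d\|_\infty$.

If $r\le1/3$, then $u_2\le2r$, since $f(x)=x/2$ for $x\le2/3$. Otherwise, $f(x)\le(x+1)/2$ gives $u_2\le1+2r\le5r$. The $\mathbf L_\infty$ gain is thus finite. However, $f(1)=1$, so the pulse $d=(\chi_{[0,1)},0)$ produces $u_2\equiv1$. The loop is not stable on $\mathbf L_{1e+}$.

### D. Inadmissible memory

Admissibility is exactly the condition on the dominating measure under which the two tests are valid.

*Proposition 6.1:* Let $\mu\in\mathcal M$ be inadmissible. Then there is a scalar, causal, positive, time-invariant $G_2$, dominated by a multiple of $\mu$, with the following properties. The loop $[I,G_2]$ is well-posed and positive, and it passes the step and static tests, but it is not stable on $\mathbf L_{1e+}$.

*Proof:* An atom at zero does not contribute to $D_\mu$, and $\mu((0,h))\to0$ as $h\downarrow0$. By the sum rule and case 1 in the proof of Lemma 3.2, the restriction of $\mu$ to $[h,\infty)$ is inadmissible for some $h>0$. Replace $\mu$ by this restriction, and fix an $\epsilon$ for which it has no $\epsilon$-weight.

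Choose $C>0$ and $\alpha\in(0,1)$ with $C^{-1}+(\alpha^{-1}-1)\|\mu\|\le\epsilon$. Borrowing the variational formula for conditional value-at-risk [20], define
$$(G_2v)(t):=\min_{\lambda\ge0}\Big\{\alpha\lambda+C\int\big(v(t-r)-\lambda\big)_+\,\mu(dr)\Big\}.$$
The minimum is attained for a.e. $t$. This system is positive, time-invariant and dominated by $C\mu$. It has a delay of at least $h$, so the loop is well-posed and positive. Choosing $\lambda=x$ shows that $g_2(x)\le\alpha x$, so (12) holds. The step test is also passed, because the proof of (v)$\Rightarrow$(iii) does not use admissibility.

Suppose $\|H\|_+\le\gamma$. For $\eta>0$, let $f_\eta:=\eta^{-1}\chi_{[0,\eta]}$ and let $z_\eta$ solve $z_\eta=G_2z_\eta+f_\eta$. Then $z_\eta\ge f_\eta$ and $\|z_\eta\|_1\le\gamma$. The minimising $\lambda$ at time $t$ is at most $z_\eta(t)/\alpha$, so
$$C\int\big(z_\eta(t-r)-z_\eta(t)/\alpha\big)_+\,\mu(dr)\le z_\eta(t).$$
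By the choice of $C$ and $\alpha$, this gives $D_\mu z_\eta\le\epsilon z_\eta$. Hence, for continuous $f\ge0$ of compact support,
$$D_\mu(z_\eta*f)\le(D_\mu z_\eta)*f\le\epsilon\,z_\eta*f .$$

Along some sequence $\eta\downarrow0$, the measures $z_\eta\,dt$ converge vaguely to a $\phi\in\mathcal M$ with $\phi\ge\delta_0$. Then $z_\eta*f\to\phi*f$ pointwise, and Fatou's lemma gives (2) for such $f$. Both sides of (2) are continuous in $f$ with respect to the $\mathbf L_1$ norm. Thus $\phi$ is an $\epsilon$-weight for $\mu$, a contradiction. ∎

Inadmissible measures do exist, even with compact support. The obstruction is akin to the Wiener–Pitt phenomenon; see [21, Ch. 5], where Cantor sets that are linearly independent over $\mathbb Q$ are also constructed.

*Proposition 6.2:* Let $E\subset(0,\infty)$ be a Cantor set that is linearly independent over $\mathbb Q$. No nonatomic probability measure $\mu$ on $E$ is admissible.

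*Proof:* Let $E_k$ be the $k$-fold sumset of $E$, with $E_0=\{0\}$, and put $A_k:=E_k+[0,\eta]$. By independence, for each $t$ at most $k+1$ points $r\in E$ satisfy $t-r\in E_k$. Hence $\mu(t-E_k)=0$.

It follows that $\sup_t\mu(t-A_k)\to0$ as $\eta\downarrow0$. Otherwise, compactness would give a $t$ such that all neighbourhoods of the compact set $t-E_k$ have measure bounded away from zero.

Suppose $\phi$ is a $\frac12$-weight for $\mu$. With $f_\eta$ as above, put $F:=\phi*f_\eta$ and $m_k:=\int_{A_k}F\,dt$. Then $m_0\ge1$ and $m_k\le\|\phi\|$. Since $r+A_k\subset A_{k+1}$ for $r\in E$,
$$\frac{m_{k+1}}2\ge\int\!\!\int_{r+A_k}\big(F(t-r)-F(t)\big)\,dt\,\mu(dr)\ge m_k-\|\phi\|\sup_t\mu(t-A_k).$$
Iterating and letting $\eta\downarrow0$ gives $\|\phi\|\ge2^k$ for every $k$, which is impossible. ∎

## VII. CONCLUSIONS

For well-posed positive loops of positive systems with admissible memory, stability on nonnegative signals has been characterised by an $\mathbf L_\infty$ test on step responses. In the time-invariant case it has been characterised by linear constraints on the static characteristics, which extends both directions of the LTI static gain criterion to nonlinear systems. For time-invariant positive systems, fixed multipliers characterise the stronger property of robustness to buffers.

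Several questions remain. The static test is finite-dimensional but is not in general a linear program, so efficient methods for structured nonlinearities would be useful. The bound $\|\nu\|$ is not claimed to be the exact gain. It would also be of interest to describe the admissible singular continuous measures explicitly.
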